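# Exact and Stable Shapley Values for Product-Kernel Methods in Near-Linear Time, and the Cost of Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

For a product-kernel model with $n$ training points and $d$ features, PKeX-Shapley computes all Shapley values exactly and stably in $O(nd^2)$ operations. The known exact subquadratic method is unstable in floating point. We give an algorithm that uses $O(nd\log^2 d)$ operations, is exact in real arithmetic, and provably loses only $O(\log(nd))$ bits in floating point, for arbitrary real kernel values. This answers a question of Wei and Wei. We then study how the cost depends on the required termwise relative accuracy $\varepsilon$. With $r=2+\min\{d,\log(1/\varepsilon)/\log d\}$, all Shapley values can be computed in $O(nd\log^2 r)$ operations, of which $O(nd\log r)$ are nonscalar. Every inverse-polynomial accuracy is therefore reached in the optimal time $O(nd)$, the cost of one prediction. For $\varepsilon$ below a fixed inverse polynomial in $n$ and $d$, we prove a matching $\Omega(nd\log r)$ nonscalar lower bound, even for a single Shapley value. Both algorithms also apply to the Maximum Mean Discrepancy (MMD) and the Hilbert–Schmidt Independence Criterion (HSIC).

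## 1 Introduction

The Shapley value (Shapley, 1953) is a standard way of dividing a prediction among input features (Lundberg and Lee, 2017). Its definition involves exponentially many coalitions, so fast exact algorithms must use the structure of the model. For kernel methods, RKHS-SHAP (Chau et al., 2022) uses this structure to estimate the value of a coalition. Mohammadi, Chau and Muandet (2025) showed that for product kernels the whole computation can be made exact. Their algorithm, PKeX-Shapley, takes $O(nd^2)$ operations and remains accurate in dimensions where interpolation methods fail.

Later work has reduced this cost in two ways. The first is quadrature. QuadraSHAP (Mohammadi et al., 2026) applies an $m$-node Gauss–Legendre rule at cost $O(ndm)$; Li et al. (2026) and Wettenstein et al. (2026) use such rules for trees. The rule is exact for $m=\lceil d/2\rceil$. For a tolerance $\varepsilon$, the QuadraSHAP certificate can require on the order of $\sqrt{d\log(1/\varepsilon)}$ nodes, and it does not cover rounding errors.

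The second is fast polynomial arithmetic. Wei and Wei (2025) describe an exact method based on the fast Fourier transform (FFT) and multipoint evaluation, with $O(d\log^2 d)$ operations per product. They report that it is unstable. They leave open whether the exact Shapley vector can be computed stably in subquadratic time, already for factors in $[0,1]$.

We answer this question for all real factors (Theorem 1). We then show that the logarithmic factors disappear at every inverse-polynomial accuracy (Theorem 3), and that the resulting trade-off between accuracy and nonscalar cost is optimal (Theorem 6).

| Method | Operations | Exact | Rounding errors |
|---|---|---|---|
| PKeX-Shapley | $O(nd^2)$ | yes | stable |
| QuadraSHAP | $O(ndm)$ | if $m\ge d/2$ | not certified |
| FFT–multipoint | $O(nd\log^2d)$ | yes | unstable |
| **Theorem 1** | $O(nd\log^2d)$ | yes | provably stable |
| **Theorem 3**, $\varepsilon=d^{-O(1)}$ | $O(nd)$ | up to $\varepsilon$ | included in $\varepsilon$ |

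The results carry over to statistical discrepancies. In particular, attributing MMD or HSIC to all variables at inverse-polynomial accuracy costs a constant multiple of the direct evaluation of the statistic.

## 2 Background

**Notation.** The feature set is $\mathcal D=\{1,\dots,d\}$ with $d\ge2$. The index $i$ runs over training points, and $j,l$ run over features. Constants are absolute unless stated otherwise. Proofs are in the appendix.

**Shapley value.** For $v:2^{\mathcal D}\to\mathbb R$, the Shapley value of feature $j$ is
$$\sum_{\mathcal S\subseteq\mathcal D\setminus\{j\}}\mu(|\mathcal S|)\big(v(\mathcal S\cup\{j\})-v(\mathcal S)\big),\qquad \mu(s)=\frac{s!\,(d-s-1)!}{d!}.$$
For the product game $v(\mathcal S)=\prod_{l\in\mathcal S}z_l$ we denote it by $\phi_j(\mathbf z)$. We write $\Phi_j(\mathbf z)$ for the same sum with each marginal contribution replaced by its absolute value.

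**Product-kernel value function.** Consider a model $f(\mathbf x)=\sum_{i=1}^n\alpha_i\prod_jk_j(x_j,x_j^{(i)})$, and put $z^{(i)}_j=k_j(x_j,x^{(i)}_j)$. Mohammadi, Chau and Muandet (2025) remove a feature by setting its factor to $1$. This gives
$$v_{\mathbf x}(\mathcal S)=\sum_i\alpha_i\prod_{j\in\mathcal S}z_j^{(i)},\qquad \phi_j^{\mathbf x}=\sum_i\alpha_i\,\phi_j(\mathbf z^{(i)}).$$
Our input consists of the coefficients $\alpha_i$ and the rows $\mathbf z^{(i)}\in\mathbb R^d$.

**Integral form.** Fix one row $\mathbf z$. Let $q_l=|z_l|/(1+|z_l|)$, and let $\sigma_l=-1$ if $z_l<0$ and $\sigma_l=1$ otherwise. Define
$$p_l(t)=\frac{1-t+tz_l}{1+|z_l|}=(1-q_l)(1-t)+\sigma_lq_lt,\qquad a_l(t)=(1-q_l)(1-t)+q_lt.$$
Set $P_j=\prod_{l\ne j}p_l$, $A_j=\prod_{l\ne j}a_l$, $A=\prod_la_l$ and $M=\max_{[0,1]}A$. The identity $\mu(s)=\int_0^1t^s(1-t)^{d-s-1}dt$ gives the formula of Owen (1972):
$$\phi_j(\mathbf z)=\pi_jI_j,\qquad\Phi_j(\mathbf z)=|\pi_j|J_j,\qquad I_j=\int_0^1P_j\,dt,\qquad J_j=\int_0^1A_j\,dt.\tag{1}$$
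Here $\pi_j=(z_j-1)\prod_{l\neq j}(1+|z_l|)$, and all the $\pi_j$ together cost $O(d)$ operations.

**Accuracy.** An output is *$\varepsilon$-accurate* if
$$|\hat\phi_j-\phi^{\mathbf x}_j|\le\varepsilon\sum_i|\alpha_i|\,\Phi_j(\mathbf z^{(i)})\qquad\text{for every }j.\tag{2}$$
By (1), it suffices to approximate each $I_j$ within $\varepsilon J_j$ in every row. For nonnegative kernel values $\Phi_j=|\phi_j|$, so every term is then computed with relative error $\varepsilon$, however small it is.

**Cost.** We count arithmetic operations and comparisons. Constants that depend only on $d$ and $\varepsilon$, such as roots of unity and a Gauss rule, are precomputed. The *nonscalar* cost ignores additions, subtractions and multiplications by constants. In floating point, each operation and each stored constant has relative error at most $u$, representable results are exact, and there is no overflow or underflow.

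## 3 Fast Shapley Values for Product-Kernel Learning Methods

This section gives the exact algorithm, then the algorithm for a prescribed accuracy, and finally the lower bound. Both algorithms process one row at a time.

### 3.1 Exact and Stable Computation

Pad the row with entries $z_l=1$ until $d$ is a power of two. This changes neither $\phi_j$ nor $\Phi_j$. Sort the features by $|z_l|$ and build the *interleaved tree*, whose nodes at depth $k$ are the residue classes of $\mathcal D$ modulo $2^k$. Its root is $\mathcal D$ and its leaves are the single features.

Substitute $t=(2+w+w^{-1})/4$, which maps the unit circle onto $[0,1]$. Each factor becomes a Laurent polynomial,
$$p_l=p_l(1/2)+\tfrac14p_l'\,(w+w^{-1}).$$
Write $F_{\mathcal U}=\prod_{l\in\mathcal U}p_l$ for $\mathcal U\subseteq\mathcal D$. Let $T_m$ delete all terms $w^k$ with $|k|>m$, and let
$$\Omega=\sum_{|k|\le d,\ k\text{ even}}\frac{w^k}{1-k^2}.$$
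The algorithm has three steps, with all products computed by FFT.

1. Going up the tree, compute each $F_{\mathcal V}$ as the product of the polynomials of its two children.
2. Set $G_{\mathcal D}=\Omega$. Going down, set $G_{\mathcal U}=T_{|\mathcal U|}(G_{\mathcal V}F_{\mathcal V\setminus\mathcal U})$ for each child $\mathcal U$ of $\mathcal V$.
3. Return the constant term of $G_{\{j\}}$ as $I_j$.

**Theorem 1.** *For arbitrary real kernel values, this algorithm computes all $\phi_j^{\mathbf x}$ exactly in $O(nd\log^2d)$ operations, of which $O(nd\log d)$ are nonscalar, with $O(d\log d)$ working memory. There is a constant $C$ such that its floating-point output is $\varepsilon$-accurate for*
$$\varepsilon=C\,(n+d^{12}\log^2d)\,u,$$
*whenever this quantity is at most $1$. If all kernel values lie in $[-1,1]$, then $d^{12}$ can be replaced by $d^2$.*

The last case includes the Gaussian, Laplacian and Cauchy product kernels. In general, mantissas of $\log_2(1/\varepsilon)+O(\log(nd))$ bits suffice, and the number of operations does not depend on the precision.

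An FFT product has a small error relative to the norms of its factors. The substitution makes the relevant norm the maximum over the interval of integration. One danger remains: two subproducts could be large at opposite ends of $[0,1]$ while their product is exponentially smaller. Interleaving prevents this, because every node is a representative sample of the features.

**Proposition 2.** *Let $\kappa=(2d+1)^2$, or $\kappa=1$ if all $|z_l|\le1$. There are numbers $\nu_l>0$ such that $\prod_{l\ne j}\nu_l\le e\,d\,J_j$ for all $j$, and such that*
$$\max_{t\in[0,1]}\prod_{l\in\mathcal U}\frac{a_l(t)}{\nu_l}\le\kappa^{k+1}$$
*whenever $\mathcal U$ is obtained from a node by deleting $k\ge0$ disjoint nodes contained in it.*

The numbers $\nu_l$ are used only in the analysis.

**Comparison to earlier FFT methods.** The unstable Fourier and Chebyshev schemes tested by Mohammadi, Chau and Muandet (2025) recover elementary symmetric polynomials, whose sizes differ exponentially. The algorithm above never forms them. Its ingredients are classical: the weights in $\Omega$ are those of Clenshaw and Curtis (1960), and step 2 is a transposed product tree (Bostan et al., 2003). Reordering factors to limit the growth of partial products is also a known device (Calvetti and Reichel, 2003). What is new is their combination, with a guarantee relative to each $\Phi_j$.

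### 3.2 Computation to a Prescribed Accuracy

For $0\le\varepsilon\le1/2$, with $\log(1/0)=\infty$, define
$$r=2+\min\Big\{d,\ \frac{\log(1/\varepsilon)}{\log d}\Big\}.$$

**Theorem 3.** *Let the kernel values be arbitrary real numbers.*

*(i) An $\varepsilon$-accurate output can be computed in $O(nd\log^2r)$ operations, of which $O(nd\log r)$ are nonscalar. The algorithm is deterministic if all kernel values lie in $[-1,1]$, or if rounding to an $O(\log d)$-bit integer is allowed. Otherwise it uses random sampling; the output is then always $\varepsilon$-accurate and the cost bounds hold in expectation.*

*(ii) For fixed $\beta\ge1$ and $\varepsilon=d^{-\beta}$, a deterministic algorithm gives an $\varepsilon$-accurate output in $O(nd)$ floating-point operations, including roundings to integers, with mantissas of $O(\log(nd))$ bits. The constants depend on $\beta$.*

We use the parameters
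$$L=\lceil\log_2(d^4/\varepsilon)\rceil,\qquad\eta=2^{-L},\qquad\theta\in[d^{-1/10},2d^{-1/10}),\qquad h=\theta^2,$$
where $\theta$ is a power of two. Let $K$ be the least integer with $\theta^K\le\eta/d$.

If $d$ is bounded, or $\varepsilon=0$, or $L>d^{1/20}$, then $\log d=O(\log r)$ and part (i) follows from Theorem 1. **We therefore assume that $d$ is large and $L\le d^{1/20}$.** Then $K=O(r)$.

A *window* is an interval $[c-\rho,c+\rho]\subseteq[0,1]$. Feature $l$ is *light* in this window if $\rho|p_l'|\le\theta|p_l(c)|$, and *heavy* otherwise. For a light feature $p_l(c)\neq0$, and
$$p_l(t)=p_l(c)(1+b_l\xi),\qquad\xi=\frac{t-c}{\rho},\qquad b_l=\frac{\rho p_l'}{p_l(c)},\qquad|b_l|\le\theta.$$
The next two propositions show that almost all features are light wherever the integrands matter, and that few quadrature nodes are needed. They use randomness or rounding under the same conditions as Theorem 3(i).

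**Proposition 4.** *In $O(d)$ operations one can find at most two disjoint windows, each of length at least $h$ and with at most $30\theta d$ heavy features, such that $|P_j(t)|\le\eta M$ for all $j$ and all $t\in[0,1]$ outside them. If all $\sigma_l=1$, there is exactly one window, and it contains a maximizer of $A$.*

**Proposition 5.** *In $O(d\log^2r)$ operations, $O(d\log r)$ of them nonscalar, one can find $O(L\log d)$ nodes $t\in[0,1]$ and positive weights $\omega_t$ of sum $1$ such that $|I_j-\sum_t\omega_tP_j(t)|\le\eta M$ for all $j$.*

**From windows to all Shapley values.** Drop the nodes outside the windows. In each window, compute the power sums $s_k=\sum_{l\text{ light}}b_l^k$ for $1\le k\le K$. At each of its nodes set
$$y(t)=-\sum_{k=1}^K\frac{s_k(-\xi)^k}{k},\qquad\Lambda(t)=\big(1+4^{-L}y(t)\big)^{4^L}\prod_{l\text{ light}}p_l(c).$$
Thus $\Lambda(t)$ approximates the product of the light factors. With sums over the nodes of the window, its contribution to $\hat I_j$ is
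$$\sum_t\omega_t\Lambda(t)\prod_{l\text{ heavy},\,l\ne j}p_l(t)\quad(j\text{ heavy}),\qquad\frac1{p_j(c)}\sum_{k=0}^{K-1}m_kb_j^k\quad(j\text{ light}),\tag{3}$$
where $m_k=\sum_t\omega_t\Lambda(t)(-\xi)^k\prod_{l\text{ heavy}}p_l(t)$.

Light features are never evaluated at individual nodes. Each term of their expansion gains order $\log d$ bits, which explains the denominator in $r$.

**Comparison to quadrature and moment methods.** The split into light and heavy features follows the multipole idea of Greengard and Rokhlin (1987). Wei and Wei (2025) approximate product games with two power sums, with an error determined by the instance rather than prescribed. Gauss rules on dyadic pieces are standard, and Lyu and Peng (2026) use them for data Shapley values. Here the pieces are graded toward the maximizer of $A$, which gives a relative guarantee with $O(L\log d)$ nodes.

### 3.3 A Matching Lower Bound

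We consider algorithms that use $+,-,\times,\div$, comparisons, arbitrary real constants and random choices, and whose output is always correct.

**Theorem 6.** *Let all $\alpha_i=1$ and all kernel values lie in $[1/2,1]$.*

*(i) For every $\varepsilon<1$, an $\varepsilon$-accurate algorithm needs $\Omega(nd)$ operations.*

*(ii) If $d\ge8$ and $0\le\varepsilon\le\min\{n^{-2},d^{-112}\}$, an algorithm that satisfies (2) just for $j=1$ has worst-case expected nonscalar cost $\Omega(nd\log r)$.*

In this range of $\varepsilon$, the nonscalar complexity of one Shapley value and of all $d$ values is therefore $\Theta(nd\log r)$. If $n\le d^{O(1)}$, then $O(nd)$ operations suffice if and only if $\varepsilon\ge d^{-O(1)}$.

The degree bound of Strassen (1973) for symmetric functions concerns exact computation and does not apply to approximations. We use the component-counting method of Ben-Or (1983) instead. The main step is to combine four Shapley values into a function with $r^{\Omega(nd)}$ separate local minima, each deep enough to survive an error of $\varepsilon$.

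## 4 Attributing Kernel-Based Statistical Discrepancies

The MMD and HSIC value functions of Mohammadi, Chau and Muandet (2025) both have the form
$$v(\mathcal S)=\sum_{a,b}\alpha_{ab}\prod_{j\in\mathcal S}k_j\big(x^{(a)}_j,x^{(b)}_j\big),$$
with the sum over ordered pairs of $N$ observations.

For MMD, the observations form two samples of sizes $n_1$ and $n_2$. Two distinct points in sample $e$ have weight $1/(n_e(n_e-1))$, a mixed pair has weight $-1/(n_1n_2)$, and $\alpha_{aa}=0$. For HSIC, $\alpha_{ab}=(\mathbf{HLH})_{ab}/(N-1)^2$, where $\mathbf L$ is the output kernel matrix and $\mathbf H$ is the centering matrix.

**Proposition 7.** *All $d$ Shapley values of MMD or HSIC can be computed exactly in $O(N^2d\log^2d)$ operations. Suppose that the $k_j$ take values in $[0,1]$ and, for HSIC, that $|\mathbf L_{ab}|\le1$. Then for fixed $\beta\ge 1$, a deterministic algorithm with $O(N^2d)$ operations achieves $\sum_j|\hat\phi_j-\phi_j|\le4d^{-\beta}$.*

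## 5 Conclusion, Limitations, and Discussion

Exactness, numerical stability and near-linear cost can be achieved together for every real product kernel. At inverse-polynomial accuracy the cost is linear, and beyond it the nonscalar cost grows as $\log r$.

These results are theoretical, and we report no experiments. The polynomial factors in Theorem 1 are not optimized, and they exceed the $O(n+d)$ factor that a routine analysis gives for the quadratic recursion. The threshold on $d$ in Section 3.2 is very large, so Theorem 1 is the algorithm to implement. As for any summation, (2) allows cancellation between terms of opposite sign. Finally, when $r$ is unbounded, a factor $\log r$ separates the upper and lower bounds on the total number of operations.

# Appendix

Appendix A collects elementary bounds on the integrands. Appendix B proves the results of the main text, with each supporting proposition placed before the theorem that uses it.

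## A Bounds on the Integrands

Our estimates hold for all $q_l\in[0,1]$ and $\sigma_l=\pm1$. On $[0,1]$ we have
$$|p_l|\le a_l,\qquad\min\{t,1-t\}\le a_l(t)\le1,\qquad|p'_l|,|a_l'|\le1,\qquad a_l(1/2)=1/2.$$

**Lemma 8.** *For every $j$ the following hold.*

*(a) $M\le\max_{[0,1]}A_j\le dJ_j$.*

*(b) For $t\in[0,1]$ and $t'=t+(1/2-t)/d$,*
$$\prod_{l\ne j}\Big(a_l(t)+\frac1{2d}\Big)\le eA_j(t')\le6dA(t')\le6dM.$$

*(c) If $w\in\mathbb C$ is within distance $R$ of $[0,1]$, then $|P_j(w)|\le6dMe^{2Rd}$.*

**Proof.** (a) The first inequality holds because $a_j\le1$. Write $A_j=\sum_k\beta_k\binom{d-1}kt^k(1-t)^{d-1-k}$, where all $\beta_k\ge0$. Then $\max A_j\le\sum_k\beta_k=dJ_j$.

(b) We have
$$a_l(t')=(1-1/d)\,a_l(t)+\frac1{2d}\ge(1-1/d)\Big(a_l(t)+\frac1{2d}\Big).$$
Now use $(1-1/d)^{d-1}\ge1/e$ and $a_j(t')\ge1/(2d)$.

(c) Put $S=|w|+|1-w|\le1+2R$. Then $|p_l(w)|\le S\,a_l(|w|/S)$, and (b) applies. ∎

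## B Proofs

### Proof of Proposition 2

If all $|z_l|\le1$, every $a_l$ is nonincreasing. Take $\nu_l=a_l(0)$ and use Lemma 8(a).

In general, let $\tilde a_l=a_l+1/(2d)$. Let $\tilde t$ maximize $\prod_l\tilde a_l$ on $[0,1]$, and put $\nu_l=\tilde a_l(\tilde t)$. Lemma 8(a,b) gives $\prod_{l\neq j}\nu_l\le e\,d\,J_j$.

Fix $t$ and put $\lambda_l=\log(\tilde a_l(t)/\nu_l)$. By the choice of $\tilde t$, the mean $\bar\lambda$ of these numbers is at most $0$. They lie in an interval of length $2\log(2d+1)=\log\kappa$. They are also monotone in $l$, because $\tilde a_l(t)/\tilde a_l(\tilde t)$ is a ratio of two positive affine functions of $q_l$, and the $q_l$ are sorted.

For $m$ dividing $d$, let $S_a$ be the sum of $\lambda_l$ over $l\equiv a\pmod m$, for $a=1,\dots,m$. If the sequence is nondecreasing, then $S_1\le\dots\le S_m$. Moreover $\lambda_{km}\le\lambda_{km+1}$ gives $S_m-S_1\le\lambda_d-\lambda_1\le\log\kappa$. The nonincreasing case is symmetric. The average of the $S_a$ is $(d/m)\bar\lambda$, so every node $\mathcal V$ satisfies
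$$\Big|\sum_{l\in\mathcal V}\lambda_l-|\mathcal V|\bar\lambda\Big|\le\log\kappa.$$
Apply this to the $k+1$ nodes that define $\mathcal U$. We get $\sum_{l\in\mathcal U}\lambda_l\le|\mathcal U|\bar\lambda+(k+1)\log\kappa\le(k+1)\log\kappa$. The claim follows since $a_l\le\tilde a_l$. ∎

### Proof of Theorem 1

**Exactness and cost.** If $F$ has exponents in $[-m',m']$, then
$$T_m\big(T_{m+m'}(G)\,F\big)=T_m(GF).\tag{4}$$
By induction, $G_{\mathcal U}=T_{|\mathcal U|}(\Omega F_{\mathcal D\setminus\mathcal U})$. The output is therefore the constant term of $\Omega P_j$.

The Laurent polynomial $P_j=\sum_kc_kw^k$ has $c_k=c_{-k}$, so $P_j(t)=\sum_kc_k\cos(k\arccos(2t-1))$. The $k$th cosine has integral $1/(1-k^2)$ over $[0,1]$ for even $k$, and $0$ for odd $k$. Hence this constant term is $I_j$.

Each level of the tree costs $O(d\log d)$ operations, $O(d)$ of them nonscalar, and stores $O(d)$ numbers. Sorting adds $O(d\log d)$ comparisons.

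**Local errors.** Let $\|F\|$ be the maximum of $|F|$ on the unit circle, and $\|F\|_2$ the Euclidean norm of its coefficients. By Parseval's identity, $\|F\|_2\le\|F\|$ and $\|GF\|_2\le\|G\|_2\|F\|$. Truncation does not increase $\|\cdot\|_2$.

We use the following bound (Percival, 2003, Theorem 5.1). If $m$ is a power of two and $u\log m$ is sufficiently small, a floating-point FFT convolution of length $m$ computes every coefficient of $FG$ within $O(u\log m)\|F\|_2\|G\|_2$. We keep only the real parts of the coefficients in the required range of exponents.

The product computed for a node $\mathcal U$ thus has an error whose coefficients have absolute sum at most $\gamma_{\mathcal U}\|F\|_2\|G\|_2$, where $\gamma_{\mathcal U}=C_1|\mathcal U|\,u\log d$ for a large constant $C_1$. Put
$$\gamma=\sum_{\mathcal U}\gamma_{\mathcal U}=O(ud\log^2d).$$
For $C$ large, the hypothesis $\varepsilon\le1$ implies $12\kappa^3\gamma\le1$.

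Hats denote computed quantities. For the analysis, divide $F_{\mathcal U}$ and $\hat F_{\mathcal U}$ by $\prod_{l\in\mathcal U}\nu_l$, and divide $G_{\mathcal U}$ and $\hat G_{\mathcal U}$ by $\prod_{l\notin\mathcal U}\nu_l$. This preserves the recursions and the local error bounds. Proposition 2 now says that $\|F_{\mathcal U}\|\le\kappa^{k+1}$ when $\mathcal U$ is a node with $k$ disjoint nodes deleted.

**Upward pass.** Let $E_{\mathcal V}$ be the local error at $\mathcal V$. At a leaf this is the error in the three coefficients, each of which has relative error $O(u)$. Expanding the recursion gives the exact identity
$$\hat F_{\mathcal V}=\sum_{\mathfrak X}F_{\mathcal V\setminus\bigcup\mathfrak X}\prod_{\mathcal X\in\mathfrak X}E_{\mathcal X},\tag{5}$$
where $\mathfrak X$ ranges over all families of disjoint nodes contained in $\mathcal V$.

We claim that $\|\hat F_{\mathcal V}\|\le2\kappa$. If this holds for all proper descendants of $\mathcal V$, then $\|E_{\mathcal X}\|\le4\kappa^2\gamma_{\mathcal X}$ for all nodes $\mathcal X\subseteq\mathcal V$. By (5),
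$$\|\hat F_{\mathcal V}-F_{\mathcal V}\|\le\kappa\Big(\prod_{\mathcal X}(1+4\kappa^3\gamma_{\mathcal X})-1\Big)\le8\kappa^4\gamma\le\kappa.$$
This proves the claim by induction.

For nodes $\mathcal U\subseteq\mathcal V$, the siblings branching off the path from $\mathcal V$ to $\mathcal U$ partition $\mathcal V\setminus\mathcal U$. Let $\hat R_{\mathcal V,\mathcal U}$ be the product of their polynomials $\hat F$. Expanding each by (5), with $\mathcal U$ as one more deleted node, gives
$$\|\hat R_{\mathcal V,\mathcal U}-F_{\mathcal V\setminus\mathcal U}\|\le8\kappa^5\gamma,\qquad\|\hat R_{\mathcal V,\mathcal U}\|\le2\kappa^2.\tag{6}$$

**Downward pass.** Let $E'_{\mathcal V}$ be the local error in $\hat G_{\mathcal V}$. At the root this is the rounding of $\Omega$. By (4),
$$\hat G_{\mathcal U}=T_{|\mathcal U|}\Big(\Omega\hat R_{\mathcal D,\mathcal U}+\sum_{\mathcal V\supseteq\mathcal U}E'_{\mathcal V}\hat R_{\mathcal V,\mathcal U}\Big).\tag{7}$$
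We claim that $\|\hat G_{\mathcal U}\|_2\le6\kappa^2$. If this holds for all proper ancestors of $\mathcal U$, then $\|E'_{\mathcal V}\|_2\le12\kappa^3\gamma_{\mathcal V}$ for all nodes $\mathcal V\supseteq\mathcal U$. These bounds sum to at most $1$, and $\|\Omega\|_2\le2$. So (6) and (7) prove the claim by induction.

At the leaf $\{j\}$, (6) and (7) bound the error of the constant term by
$$2\cdot8\kappa^5\gamma+12\kappa^3\gamma\cdot2\kappa^2=40\kappa^5\gamma.$$
Undoing the scaling gives
$$|\hat I_j-I_j|\le40e\,\kappa^5\gamma\,d\,J_j=O(\kappa^5d^2\log^2d)\,u\,J_j.$$
Multiplying by $\alpha_i\pi_j$ and summing over rows adds $O((n+d)u)$ to $\varepsilon$. The two values of $\kappa$ give the two stated bounds. ∎

### Proof of Proposition 4

Let $V=\sum_l(a_l')^2$ and $V_0=\theta^{-7}$, and let $N_-$ be the number of features with $\sigma_l=-1$. Let $t^*$ maximize $A$, and put $\psi=A'/A$. On $(0,1)$ we have $-\psi'=\sum_l(a_l'/a_l)^2\ge V$. With the optimality of $t^*$, this gives
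$$A(t)\le Me^{-V(t-t^*)^2/2},\qquad|\psi(t)|\ge V|t-t^*|.\tag{8}$$
We first choose candidate windows in three cases. We use repeatedly that $L+\log d=o(1/\theta)$.

**Case 1: $V\ge V_0$.** We find $t_0\in[0,1]$ with $|t_0-t^*|\le2h$, as described below, and take the window $[t_0-4h,t_0+4h]\cap[0,1]$. For $t$ outside it, the point $t'$ of Lemma 8(b) is at distance at least $h$ from $t^*$. By (8),
$$|P_j(t)|\le6dMe^{-\theta^{-3}/2}\le\eta M.$$

**Case 2: $V<V_0$ and $N_-\ge2V_0$.** Take $[0,h]$ and $[1-h,1]$. If $\sigma_l=-1$, then
$$p_l^2=a_l^2-t(1-t)\big(1-(a_l')^2\big)\le a_l^2\exp\!\big(-t(1-t)(1-(a_l')^2)\big).$$
The sum of $1-(a_l')^2$ over these features, omitting $j$, is at least $N_--1-V\ge V_0/2$. For $t\in[h,1-h]$ we have $t(1-t)\ge h/2$. Hence $|P_j(t)|\le6dMe^{-\theta^{-5}/8}\le\eta M$.

**Case 3: $V<V_0$ and $N_-<2V_0$.** Take $[0,1]$. A heavy feature with $\sigma_l=1$ has $|a_l'|>\theta$. So there are at most $V/\theta^2+N_-\le3\theta^{-9}\le3\theta d$ heavy features.

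**Discarding windows.** In Cases 1 and 2, discard any window with more than $30\theta d$ heavy features. To see that this is safe, suppose that $|P_j(t)|>\eta M$ for some $j$ and some $t$ in a window. Since $\rho\le4h$, each heavy factor has its zero within $\rho/\theta+\rho\le5\theta$ of $t$. Apply Jensen's formula to $P_j$ on the disc of radius $10\theta$ about $t$. By Lemma 8(c), the number of its zeros within $5\theta$ of $t$, counted with multiplicity, is at most
$$\log_2\big(6d\,e^{20\theta d}/\eta\big)\le29\theta d+L+\log_2(6d)\le30\theta d-1.$$
Thus such a window is kept.

If all $\sigma_l=1$, we are in Case 1 or Case 3. The window contains $t^*$, where $P_j(t^*)\ge M$, so it is kept.

**Finding $t_0$ in Case 1.** If all $|z_l|\le1$, then $t^*=0$ and we take $t_0=0$.

Otherwise, bisect $[0,1]$ according to an estimated sign of $\psi$ until the length is $2h$, and let $t_0$ be the midpoint. There are $O(\log d)$ tested points, all in $[h,1-h]$. Suppose the sign is correct at each tested point $t$ with $|t-t^*|\ge h$. Then $t^*$ stays within $h$ of the current interval, so $|t_0-t^*|\le2h$. There are two ways to estimate the sign.

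*With rounding.* Let $B\in[4\theta d,8\theta d)$ be a power of two. Round each $q_l$ down to a multiple of $1/B$ and count the occurrences of each value. The rounded $\psi$ then costs $O(B)$ per evaluation, and $B\log d=o(d)$. The derivative of $a_l'/a_l(t)$ with respect to $q_l$ is $a_l(t)^{-2}\le h^{-2}$. So the error is at most $d/(Bh^2)\le\theta^{-5}/4$. When $|t-t^*|\ge h$, (8) gives $|\psi(t)|\ge\theta^{-5}$, and the sign is correct.

*With sampling.* At each test, draw $\lceil\theta^2d\rceil$ independent uniform features, and estimate $\psi(t)$ by $d$ times their average of $a_l'/a_l(t)$. With $\chi=-\psi'(t)\ge V_0$, the variance is at most $\chi/\theta^2$. For $|y-t|\le h$ we have $a_l(y)\le a_l(t)+h\le2a_l(t)$, so $-\psi'(y)\ge\chi/4$. Hence $|\psi(t)|\ge h\chi/4$ when $|t-t^*|\ge h$. By Chebyshev's inequality, the sign is wrong with probability at most $16/(\theta^2h^2\chi)\le16\theta$. The bisection therefore succeeds with probability $1-o(1)$.

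The result can be verified in $O(d)$ operations. Indeed, $|t_0-t^*|\le2h$ is equivalent to $\psi(t_0-2h)\ge0\ge\psi(t_0+2h)$, where a condition is omitted if its point is outside $(0,1)$. Repeating until this check passes has expected cost $O(d)$. ∎

### Proof of Proposition 5

**Polynomial arithmetic.** Each of the following takes $O(K\log^2K)$ operations, $O(K\log K)$ of them nonscalar (Bürgisser et al., 1997, Chapters 2–3):

- multiplying $K$ linear factors;
- dividing power series to order $K$;
- evaluating a polynomial of degree below $K$ at $K$ points.

The power sums of a block of numbers $b_l$ are the coefficients of $-xB'(x)/B(x)$, where $B(x)=\prod_l(1-b_lx)$. Working in blocks of size $K$, we can thus compute $K$ power sums of $d$ numbers, or $d$ values of a polynomial of degree below $K$, in $O(d\log^2r)$ operations. Of these, $O(d\log r)$ are nonscalar.

**Bracketing the maximizer.** Apply Proposition 4 with all signs set to $1$, so that $p_l=a_l$, and compute the power sums $s_k$ of the resulting window. In its interior,
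$$\tilde\psi(t)=\sum_{l\text{ heavy}}\frac{a_l'}{a_l(t)}+\frac1\rho\sum_{k=1}^Ks_k(-\xi)^{k-1}$$
differs from $\psi(t)$ by at most $2d\theta^{K+1}/\rho\le1/2$. Each evaluation costs $O(\theta d+K)$.

The window contains $t^*$. So $O(\log d)$ bisections by the sign of $\tilde\psi$ give $\tau_-<\tau_+\le\tau_-+1/d$ with
$$\big(\tau_-=0\ \text{ or }\ \psi(\tau_-)\ge-1\big)\qquad\text{and}\qquad\big(\tau_+=1\ \text{ or }\ \psi(\tau_+)\le1\big).\tag{9}$$

**The rule.** Let $\Sigma=\{0,\tau_-,\tau_+,1\}$. Starting from $[0,1]$, halve every interval whose length exceeds both $1/d$ and a quarter of its distance to $\Sigma$. Only $O(1)$ intervals of each length are halved, so $O(\log d)$ panels result. Use the $L$-node Gauss–Legendre rule on each panel.

For a panel of length $\ell$, we claim that $|P_j|\le45dM$ on the complex disc of radius $\ell$ about its midpoint. If $\ell\le1/d$, this follows from Lemma 8(c).

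Otherwise, a point $w=x+\mathrm iy$ of the disc has $x\in(0,1)$ and $\operatorname{dist}(x,\Sigma)\ge3\ell\ge\max\{3|y|,3/d\}$. If $\sigma_l=-1$, then
$$|a_l(w)|^2-|p_l(w)|^2=4q_l(1-q_l)\big(x(1-x)-y^2\big)\ge0.$$
Hence $|P_j(w)|\le|A_j(w)|$.

The point $x$ lies outside $[\tau_-,\tau_+]$. Let $\tau$ be the nearer endpoint of this interval, which then lies in $(0,1)$. Put $g_l=a_l'\cdot(x-\tau)/a_l(\tau)$, so that $g_l\ge-1$. Since $|y|\le|x-\tau|/3$,
$$\Big|\frac{a_l(w)}{a_l(\tau)}\Big|^2\le(1+g_l)^2+\frac{g_l^2}9\le e^{2g_l}.$$
The last step holds because $e^g-1-g\ge g^2/3$ and $e^g+1+g\ge1/3$ for $g\ge-1$. Multiplying over $l$ and using (9) gives
$$|A(w)|\le A(\tau)e^{\psi(\tau)(x-\tau)}\le eM.$$
Since $|a_j(w)|\ge a_j(x)\ge3/d$, the claim follows.

By Cauchy's estimate, the Taylor polynomial of degree $2L-1$ at the midpoint approximates $P_j$ on the panel within $90dM4^{-L}$. The Gauss rule integrates that polynomial exactly and has positive weights, so its error is at most $180\,\ell\,dM4^{-L}$. The sum over all panels is at most $180d\eta^2M\le\eta M$. ∎

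### Proof of Theorem 3

**(i)** Consider a node in a window. The number $y(t)$ differs from $\sum_{l\text{ light}}\log(1+b_l\xi)$ by at most $d\theta^K\le\eta$. Since $|y(t)|\le d$,
$$\big|4^L\log(1+4^{-L}y(t))-y(t)\big|\le d^2\eta^2\le\eta.$$
Thus $\Lambda(t)=e^\delta\prod_{l\text{ light}}p_l(t)$ with $|\delta|\le2\eta$. Also,
$$\sum_{k<K}(-b_j\xi)^k=\frac{1-(-b_j\xi)^K}{1+b_j\xi}.$$
In both cases of (3), the node therefore contributes $\omega_tP_j(t)$ with relative error at most $4\eta$. By Lemma 8(b), these errors total at most $24d\eta M$. The dropped nodes and the quadrature rule add at most $\eta M$ each. By Lemma 8(a),
$$|\hat I_j-I_j|\le26d\eta M\le\frac{26\,\varepsilon}{d^2}\,J_j\le\varepsilon J_j.\tag{10}$$

Each node costs $O(\theta d+K+L)$ operations, using $2L$ squarings for $\Lambda$ and prefix and suffix products for the heavy features. All nodes together cost $O(d^{19/20}\log d)=o(d)$. The power sums and the evaluations at the points $b_j$ have the cost given in the proof of Proposition 5. Together with Propositions 4 and 5, this proves (i).

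**(ii)** For $d$ below a threshold depending on $\beta$, use Theorem 1. Otherwise $L=O(\log d)$ and $K=O(1)$. Use the rounding variant of Proposition 4, and compute power sums and polynomial values directly. Take $u\le d^{-C}/n$, with $C$ large in terms of $\beta$.

Suppose each factor $p_l(t)$ is perturbed by at most $\delta\le1/(2d)$. Then $P_j(t)$ changes by at most $\prod_{l\ne j}(a_l(t)+\delta)-A_j(t)$. This expression is convex in $\delta$ and vanishes at $0$, so Lemma 8(b) bounds it by $12d^2\delta M$. The same bound holds for $A_j$.

At the start, replace each $q_l$ by a multiple of $\eta^2$ in $[0,1]$ at distance $O(\eta^2)$. Do the same with the quadrature nodes when they are formed. By the bound above, the integrals and the quadrature sums change by at most $\eta M$. Since $A=a_jA_j$, the maximum $M$ at most doubles.

After these replacements, the following quantities are fixed-point numbers of $O(L)$ bits and are computed exactly:

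- the sum $V$ and the rounded values with their counts;
- the endpoints of windows and panels;
- the values of $p_l$ and $a_l$ at centers, nodes and bisection points;
- both sides of each test for a light feature.

The only inexact decisions are the sign tests in the two bisections. Each tests a sum of $d^{O(1)}$ terms of size $d^{O(1)}$, so its rounding error is $d^{O(1)}u\le1/2$. Both bisections tolerate this additional error.

Similarly, $y(t)$ has absolute error $d^{O(1)}u$. The squarings amplify relative errors by $O(4^L)=d^{O(1)}$, so $\Lambda(t)$ has relative error $d^{O(1)}u$. Expand (3) into terms indexed by nodes and powers $k$. The computed $\hat I_j$ is the sum of these terms, each multiplied by a factor within $d^{O(1)}u$ of $1$. Since $|b_j|\le1/2$, their absolute values sum to $O(\sum_t\omega_t|P_j(t)|)=O(dM)$.

With (10), the total error is $O(d\eta)M+d^{O(1)}uM\le\varepsilon J_j/2$. Multiplying by $\alpha_i\pi_j$ and summing over rows adds $O((n+d)u)\le\varepsilon/2$. ∎

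### Proof of Theorem 6

**(i)** On the all-ones input, (2) forces every output to be $0$. If some entry $z_j^{(i)}$ is not read, change it to $1/2$. Then $\phi^{\mathbf x}_j=-1/2$ and the allowed error is $\varepsilon/2$, so the output $0$ is wrong. All $nd$ entries must therefore be read.

**(ii)** Put
$$R=\min\Big\{\Big\lfloor\frac d8\Big\rfloor,\ \Big\lfloor\frac{\log(1/\varepsilon)}{112\log d}\Big\rfloor\Big\}\ge1,\qquad s=2R.$$
Then $n\varepsilon\le\sqrt\varepsilon\le d^{-28s}$ and $r=O(R)$. Let $m$ be the largest multiple of $R$ that is at most $d/4$, so $m\ge\max\{2,d/8\}$.

Let $\zeta_k=k/d^2$ for $1\le k\le s$. Let $x^*\in\mathbb R^m$ contain each of $\zeta_2,\zeta_4,\dots,\zeta_s$ exactly $m/R$ times. Write $Q_x(t)=\prod_{l=1}^m(1-x_lt)$ and $Q_*=Q_{x^*}$. If $\|x-x^*\|_\infty\le1/(2d^2)$, then $0<x_l\le1/(2d)$, and so $7/8\le Q_x\le1$ on $[0,1]$.

**Step 1: a function of one variable with $R$ minima.** Let $Z(t)=\prod_{k=1}^s(1-\zeta_kt)$ and $W(t)=tQ_*(t)^2/Z(t)$. Let $D$ be the monic orthogonal polynomial of degree $s$ for the weight $W$ on $[0,1]$. Its zeros $t_1,\dots,t_s$ lie in $(0,1)$, so $|D|\le1$ on $[0,1]$.

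The points of $[1/2,1]$ at distance at least $1/(8s)$ from all these zeros have measure at least $1/4$, and $W\ge1/4$ there. Hence
$$\int_0^1D^2W\,dt\ge\frac{(8s)^{-2s}}{16}\ge d^{-4s}.$$

For $0<y<1$ define
$$U(y)=-\int_0^1D(t)\,Q_*(t)^2\log(1-yt)\,dt.$$
With $c=Z(1/y)/D(1/y)$, the quotient $(Z-cD)/(1-yt)$ is a polynomial in $t$ of degree below $s$. It is orthogonal to $D$, so
$$U'(y)=\int_0^1\frac{DZW}{1-yt}\,dt=\prod_{k=1}^s\frac{y-\zeta_k}{1-t_ky}\ \int_0^1\frac{D^2W}{1-yt}\,dt.$$
Let $k$ be even and $|y-\zeta_k|\le1/(2d^2)$. The factors $y-\zeta_{k'}$ with $k'\ne k$ have absolute value at least $d^{-3}$, and an even number of them are negative. With $\lambda=d^{-7s}$, it follows that $U'(y)/(y-\zeta_k)\ge\lambda$ for $y\ne\zeta_k$. Therefore
$$U(y)-U(\zeta_k)\ge\lambda(y-\zeta_k)^2/2.\tag{11}$$

**Step 2: a function of all rows with many minima.** Define the symmetric function
$$Y(x)=\int_0^1D\,\Big(\tfrac12Q_x^2-2Q_xQ_*+\tfrac32Q_*^2\Big)dt=\int_0^1DQ_*^2\Big(\frac{g^2}2-g\Big)dt,\qquad g=\frac{Q_x}{Q_*}-1.$$
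Then $Y(x^*)=0$. Let $\delta=\|x-x^*\|_\infty$ be at most $\delta_0=\lambda/(4d^3)$. We have $|g|\le d\delta\le1/2$, so $g^2/2-g$ differs from $-\log(1+g)$ by at most $(d\delta)^3$. By (11),
$$Y(x)\ge\sum_l\big(U(x_l)-U(x^*_l)\big)-(d\delta)^3\ge\lambda\delta^2/4.$$

Let $N=nm$. For $X=(x^{(1)},\dots,x^{(n)})\in\mathbb R^N$, put $\mathcal Y(X)=\sum_iY(x^{(i)})$. Call $X$ *special* if each $x^{(i)}$ is a permutation of $x^*$. There are at least $(R!)^{N/R}\ge(R/e)^N$ special points.

The closed cubes of radius $\delta_0$ about the special points are disjoint. The function $\mathcal Y$ vanishes at their centers. On their boundaries it is at least $\lambda\delta_0^2/4\ge\Delta$, where $\Delta=d^{-25s}$.

**Step 3: four Shapley values determine $\mathcal Y$.** Let
$$B_1(t)=\prod_{k=1}^s(t-2k-1),\qquad B_2=B_1-d^{-s}D.$$
At $t=2,4,\dots,2s+2$, the values of $B_1$ alternate in sign and have absolute value at least $1$, while $|D|<d^s$. Hence $B_2$, like $B_1$, has $s$ real zeros greater than $2$. Writing $\beta_{ak}$ for the zeros of $B_a$, we obtain
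$$D(t)=d^s(B_1-B_2)=\sum_{a=1}^2c_a\prod_{k=1}^s(1-t/\beta_{ak}),\qquad|c_a|=d^s|B_a(0)|\le d^{2s}.$$

Form a row whose first entry is $1/2$, followed by the $s$ numbers $1-1/\beta_{ak}$, the $m$ numbers $1-x_l$, the $m$ numbers $1-x'_l$, and ones. It fits because $1+s+2m\le d$. Its first Shapley value is
$$-\frac12\int_0^1Q_xQ_{x'}\prod_k(1-t/\beta_{ak})\,dt.$$
Let $S_a$ be the sum of these values over the $n$ rows with $(x,x')=(x^{(i)},x^{(i)})$. Let $S_a^*$ be the corresponding sum with $(x,x')=(x^{(i)},x^*)$. Then
$$\mathcal Y(X)=\text{const}+\sum_{a=1}^2c_a\,(4S_a^*-S_a).$$
On the cubes all entries lie in $[1/2,1]$, and each row has $\Phi_1\le1/2$. Four runs of the algorithm therefore compute $\mathcal Y$ there with error at most
$$5n\varepsilon d^{2s}\le5d^{-26s}<\Delta/2.$$
No further nonscalar operations are used.

**Step 4: counting.** Let $\bar T$ be the worst-case expected nonscalar cost of one run, and let $T=\lfloor8\bar T\rfloor$. By Markov's inequality and averaging, we can fix the random choices so that, for at least half of the special points, the four runs together take at most $T$ nonscalar steps. There are at most $3^T$ execution paths of this kind.

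Fix one that is followed by a special point. Let $\mathcal E\subseteq\mathbb R^N$ be the set of inputs that follow it and give an output below $\Delta/2$. This set contains every special point that follows the path, and it meets no cube boundary. Distinct special points in $\mathcal E$ thus lie in distinct connected components.

First, $N\le2T+1$. Each operand of a nonscalar step, and the output, is an affine function of $X$ and of earlier nonscalar results. This gives at most $2T+1$ linear forms in $X$. If $N>2T+1$, some nonzero direction annihilates all of them. Then $\mathcal E$ contains a whole line through a special point, and this line meets a cube boundary, a contradiction.

Second, introduce one variable for each nonscalar product, and two for each quotient (the reciprocal and the result). Then $\mathcal E$ is the projection of a set in at most $N+2T$ variables, defined by equations of degree at most $2$ and at most $T+1$ linear inequalities.

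A subset of $\mathbb R^k$ defined by any number of equations and $k'$ inequalities, all of degree at most $2$, has at most $2\cdot3^{k+k'-1}$ connected components (Ben-Or, 1983, Theorem 2). Projection does not increase this number. Summing over paths gives
$$\tfrac12(R/e)^N\le3^T\cdot2\cdot3^{N+3T}.$$
Together with $2\le N\le2T+1$, this yields $N\log(2R)=O(T)$. Since $N\ge nd/8$ and $r=O(R)$, we conclude that $\bar T=\Omega(nd\log r)$. ∎

### Proof of Proposition 7

The weights $\alpha_{ab}$ cost $O(N^2)$ operations. Apply Theorems 1 and 3(i) with one row for each pair. For $\mathbf z\in[0,1]^d$ all marginal contributions are nonpositive, so efficiency of the Shapley value gives
$$\sum_j\Phi_j(\mathbf z)=1-\prod_jz_j\le1.$$
By (2), the total error is at most $\varepsilon\sum_{a,b}|\alpha_{ab}|$. For MMD this sum of weights equals $4$. For HSIC, since $\mathbf H$ is an orthogonal projection, it is at most
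$$\frac{N\,\|\mathbf{HLH}\|_F}{(N-1)^2}\le\frac{N^2}{(N-1)^2}\le4.\qquad∎$$
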